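\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatstyle{ruled}
\newfloat{algo}{htbp}{lop}
\floatname{algo}{Algorithm}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\FL}{\mathit{FacLoc}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\title{A Near-Tight One-Round Lower Bound for\\
Bipartite Metric Facility Location with Private Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{bipartite metric facility location}, facilities and clients form a
complete bipartite network of $n$ nodes and must choose a cheap set $F$ of
facilities to open. Hegeman and Pemmaraju (DISC 2013) obtained an
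$O(1)$-approximation in expected $O((\log\log n)^3)$ rounds of the
$\mathcal{CONGEST}$ model. We determine how far the number of rounds can be
reduced, and what is lost by going further. Our main result concerns one-round
algorithms with private coins and $b$-bit messages, $b\ge\log n$. If even one
designated client must learn $F$, the approximation factor is
$\Omega(n^{2/3}/(b^{8/3}\log^8 n))$. The exponent $2/3$ is optimal: one round of
deterministic $O(\log^2 n)$-bit broadcasts gives all clients a common
$O((n\log n)^{2/3})$-approximation. In contrast, after two $\mathcal{CONGEST}$
rounds every facility can know whether it belongs to a solution of expected cost
at most $(8+o(1))\cdot\OPT$, and a third round informs the clients. The lower
bound rests on a general theorem about hiding a set from short messages, which
we prove by combining Brouwer's fixed point theorem with the spread lemma.
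\end{abstract}

\section{Introduction}

Many problems on low-diameter, bandwidth-limited networks have algorithms that
take very few rounds. Matching lower bounds are rare, and on the congested
clique even slightly super-constant ones would imply new circuit lower bounds
\cite{DKO}. This paper studies a problem for which the limit can nevertheless
be located exactly.

An instance of \emph{metric facility location} has facilities
$\mathcal F=\{x_1,\dots,x_{n_f}\}$ with opening costs $f_i$, clients
$\mathcal C=\{y_1,\dots,y_{n_c}\}$, and distances satisfying
$D(x,y')\le D(x,y)+D(x',y)+D(x',y')$. A set $F\subseteq\mathcal F$ costs
$\FL(F)=\sum_{x_i\in F}f_i+\sum_j D(F,y_j)$, and $\OPT$ is the least such cost.
In \textsc{BipartiteFacLoc}, the $n=n_f+n_c$ nodes communicate in synchronous
rounds over the complete bipartite graph. A facility starts with its opening
cost and its distances, and a client starts with its distances. These are
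nonnegative integers of at most $n^c$, for a fixed $c\ge2$. Nodes know the
indices of all nodes, have private coins, and may compute without limit. In a
round, each node may send a different $b$-bit message to each neighbor. The
$\mathcal{CONGEST}$ model is the case $b=O(\log n)$. Logarithms are to base 2.

For this problem, Pandit and Pemmaraju \cite{PP} gave a 7-approximation in
$O(\log n)$ rounds. Hegeman and Pemmaraju \cite{HP} gave a 288-approximation in
expected $O((\log\log n)^3)$ rounds, by a reduction to ruling sets, and remarked
on the absence of lower bounds for such networks. On a clique, three rounds
suffice for an $O(1)$-approximation when opening costs are uniform \cite{GLS}.
For general costs on a clique, the bound fell from $O(\log\log n)$ \cite{BHP} to
$O(\log\log\log n)$ \cite{HPS} and then to $O(1)$ rounds \cite{CKPU}. Lower
bounds are known in the $k$-machine model \cite{BIPP}, but we know of none for
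\textsc{BipartiteFacLoc}.

With very few rounds it matters who has to know the answer. At the end of the
algorithm of \cite{HP}, each facility knows whether it is open and each client
knows $F$. An easy argument shows that one round cannot give the facilities
anything better than an $\Omega(n_f)$-approximation (Lemma~\ref{l:easy}). The
clients are much better placed, since each of them hears from every facility,
and the facilities together hold the whole input.

We show that the best factor with which a designated client can learn $F$ in
one round, using private coins and polylogarithmic messages, is $n^{2/3}$ up to
polylogarithmic factors. The lower bound remains polynomial for messages of
$n^{1/4-\epsilon}$ bits. We also give an expected $(8+o(1))$-approximation that
the facilities learn in two rounds. So if either side may deliver the answer,
constant approximation takes exactly two rounds.

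\subsection{Overview of Technical Contributions}

\textbf{The obstacle.} We want to hide from client $y_1$ whether an expensive
facility stands next to a free one. However, two nearby facilities can often
prove that they are close by naming the same client, such as the one of least
index within some radius. We cannot remove that client from the view of just
one of them, because the triangle inequality forces their distances to agree
approximately on \emph{every} client. We can place the client at the boundary
of the ball, but then other clients take over its role. This has to be done for
an arbitrary randomized algorithm, while moving few clients.

\begin{itemize}
\item \textbf{Hiding a cluster.} We arrange a cluster of clients on a segment,
with all but a few at one end. We show that there are many such arrangements,
spread over the set of clients, whose messages pass any given collection of
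tests with nearly equal probabilities. The spread lemma shows that a message
distribution gives away only a small \emph{kernel} of clients. Brouwer's theorem
finds an arrangement near which no client is often in the kernel. This halves
the set of exposed clients, and a ranking argument repeats the halving
$\log n$ times.

\item \textbf{Two scales of hiding.} We first hide the position of one of
$m\approx n^{1/3}$ expensive facilities. This displaces about $m$ clients, whom
we serve cheaply from free facilities along the segment. Within the resulting
family of clusters we then hide the position of one free facility, which
displaces only polylogarithmically many clients. Client $y_1$ must now either
open many useless facilities or miss a necessary one. Each mistake costs a
factor $\Omega(m^2)$.
\end{itemize}

\textbf{Borrowed ideas.} Replacing a private-coin message by a list of samples
comes from the simultaneous-message lower bounds for equality \cite{NS,BK}.
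Extracting a kernel with a spread remainder is standard in the study of
sunflowers \cite{ALWZ,KZ}. Our fixed point step is a relative of Lebesgue's
covering theorem and of topological arguments about replicability \cite{CMY};
bounds shaped like the product of logarithms in Theorem~\ref{t:hide} also occur
in that area \cite{Zhang}. The one-round algorithm uses Cohen's least-element
lists \cite{Cohen}, with a fixed order. The two-round algorithm draws on random
clocks and shifts \cite{ANS,CGJKV,MPX}; a clock multiplied by the opening cost
also appears in the online algorithm of \cite{PT}.

In summary, we (i) prove the hiding theorem in Section~\ref{s:hide}, (ii) derive
the lower bound in Section~\ref{s:lower}, and (iii) show in
Sections~\ref{s:one} and~\ref{s:two} that neither its exponent nor its
restriction to very few rounds can be avoided.

\section{Hiding a Cluster of Clients}\label{s:hide}

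\subsection{Setting}

Let $U$ be a set of $N\ge2$ elements. For $p>0$, let $U_p$ contain each element
independently with probability $\min\{p,1\}$. A \emph{profile} is a vector
$z\in[0,1]^U$, and $\supp z=\{y:z_y>0\}$. We say that $z$ is \emph{$d$-close} to
$B\subseteq U$ if $\supp z\subseteq B$ and $z_y=1$ for all but at most $d$
elements $y\in B$. For a family $\cB$ of subsets of $U$, let $Z(\cB,d)$ be the
set of profiles that are $d$-close to a member of $\cB$.

Fix a finite set $\cM$ of \emph{messages} and a finite list $\cG$ of
\emph{tests} $g:\cM\to[0,1]$, with $|\cM|,|\cG|\ge2$. Fix also a continuous map
$q$ from profiles to probability distributions on $\cM$. These define a
pseudometric on profiles,
\[
\Delta(z,z')=\max_{g\in\cG}\bigl|\EE_{q(z)}\,g-\EE_{q(z')}\,g\bigr|.
\]
Finally, fix $\cB$ and $p$ such that $U_p$ contains a member of $\cB$ with
probability at least $1/2$. We seek profiles in $Z(\cB,d)$ that are close under
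$\Delta$ and whose supports are almost as plentiful as the members of $\cB$.

We use the following form of the spread lemma \cite{ALWZ,FKNP,ParkPham}.

\begin{lemma}\label{l:spread}
There is an absolute constant $c_0$ with the following property. Let $X$ be a
random subset of $U$ with $\PP(T\subseteq X)\le\rho^{|T|}$ for all $T$. Let
$0<\delta\le1/2$ and $\pi=c_0\rho\log N\log(1/\delta)$. Then, with probability at
least $1-\delta$, $U_\pi$ contains a set that $X$ equals with positive
probability.
\end{lemma}

For $\delta=1/2$ this follows from \cite[Theorem 1.1]{ParkPham}, because every
cover of the values of $X$ has $\sum_T\rho^{|T|}\ge1$. For smaller $\delta$, take
the union of $\lceil\log(1/\delta)\rceil$ independent samples.

\subsection{Analysis}

Put $r=\lfloor\log N\rfloor+1$, $\epsilon=1/(40r)$, $\delta=1/(10r)$ and
\[
\ell=\lceil2\epsilon^{-2}\ln(4|\cG|)\rceil,\qquad
\kappa=\lceil\ell\log|\cM|+\log(4r)\rceil,\qquad
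\pi=2c_0\,p\log N\log(1/\delta).
\]
Let $d\ge2r\kappa$ and $Z=Z(\cB,d)$.

\begin{lemma}\label{l:classes}
The profiles can be partitioned into at most $|\cM|^\ell$ \emph{classes}, each
of $\Delta$-diameter at most $\epsilon$.
\end{lemma}
\begin{proof}
Draw $\ell$ independent messages from $q(z)$. By Hoeffding's inequality, the
average of a test over them misses its expectation by more than $\epsilon/2$
with probability at most $2e^{-\ell\epsilon^2/2}\le1/(2|\cG|)$. So some sequence
in $\cM^\ell$ is accurate to within $\epsilon/2$ for all tests. Choose one for
each $z$, and group the profiles by their sequences.
\end{proof}

We next measure how well a profile can be imitated without using given
elements. Let $W^t$ be the union of $t$ independent copies of $U_\pi$. For
$0\le t\le r$, let $Z_t$ consist of those $z\in Z$ with the following property.
\begin{quote}
For every $Y\subseteq U$ with $|Y|<2^t$, with probability at least $1-t\delta$
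there is a $z'\in Z$ such that $\Delta(z,z')\le2t\epsilon$ and
$\supp z'\subseteq(\supp z\setminus Y)\cup W^t$.
\end{quote}
Clearly $Z_0=Z$, and our aim is to show that $Z_r$ is nonempty. A
\emph{$t$-kernel} of $z\in Z_t$ is a set $Q\subseteq\supp z$ with $|Q|\le\kappa$
such that, with probability at least $1-\delta$, the set $Q\cup U_\pi$ contains
the support of a member of $Z_t$ in the class of $z$.

\begin{lemma}\label{l:kernel}
There is a $B\in\cB$ such that, for all $t<r$, every $z\in Z_t$ with
$\supp z\subseteq B$ has a $t$-kernel.
\end{lemma}
\begin{proof}
Fix $t$ and a class. Call a set \emph{bad} if it is the support of a member of
$Z_t$ in this class that has no $t$-kernel. Suppose that $U_p$ contains a bad
set with probability at least $2^{-\kappa}$. Condition on this event, and let
$X$ be a bad set inside $U_p$. Then $\PP(T\subseteq X)\le2^\kappa p^{|T|}$ for
every $T$.

Let $Q$ be inclusion-maximal subject to $\PP(Q\subseteq X)\ge(2p)^{|Q|}$; the
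empty set satisfies this condition. The two inequalities give $|Q|\le\kappa$.
By maximality,
\[
\PP(T\subseteq X\setminus Q\mid Q\subseteq X)\le(2p)^{|T|}\quad\text{for all }T.
\]
By Lemma~\ref{l:spread}, $Q\cup U_\pi$ contains a bad set with probability at
least $1-\delta$. Hence $Q$ is a $t$-kernel of every member of $Z_t$ in the
class whose support contains $Q$. This is a contradiction, since some bad set
contains $Q$.

By a union bound over $t$ and the classes, $U_p$ contains a bad set of any kind
with probability at most $r|\cM|^\ell2^{-\kappa}\le1/4$. So some value of $U_p$
contains a member $B$ of $\cB$ and no bad set.
\end{proof}

\begin{lemma}\label{l:brouwer}
Let $B\subseteq U$. Suppose that each profile $z$ supported in $B$ is assigned a
set $Q(z)\subseteq\supp z$ of size at most $\kappa$. Then there is a random
profile $\tilde z$, with finitely many values, such that
\begin{enumerate}
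\item[(i)] all its values are $d$-close to $B$;
\item[(ii)] any two of its values are comparable coordinatewise and have
$\Delta$-distance at most $\epsilon$;
\item[(iii)] $\PP(y\in Q(\tilde z))\le1/(2r)$ for every $y\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
By uniform continuity, there is an integer $J$ such that
$\|z-z'\|_\infty\le1/J$ implies $\Delta(z,z')\le\epsilon$. For $w\in[0,1]^B$ and
a single uniform $\theta\in[0,1)$, define a random profile $\tilde w$ by
$\tilde w_y=\lfloor Jw_y+\theta\rfloor/J$ on $B$ and $\tilde w_y=0$ elsewhere. It
has finitely many values and satisfies (ii).

Let $\phi_y(w)=\PP(y\in Q(\tilde w))$. The roundings of $w$ and $w'$ differ with
probability at most $J\|w-w'\|_1$, so $\phi_y$ is continuous. By Brouwer's
theorem, the map of $[0,1]^B$ to itself given by
\[
w_y\ \longmapsto\ \min\Bigl\{1,\ \max\Bigl\{0,\ w_y+\frac1{2r}-\phi_y(w)\Bigr\}\Bigr\}
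\]
has a fixed point $w$. No coordinate $w_y$ is $0$, since then $\phi_y(w)=0$ and
the map would increase it. Therefore $\phi_y(w)\le1/(2r)$ for all $y$, with
equality whenever $w_y<1$. As $\sum_y\phi_y(w)\le\kappa$, at most
$2r\kappa\le d$ coordinates are below $1$. Rounding keeps the other coordinates
at $1$, so $\tilde z=\tilde w$ satisfies (i) and (iii).
\end{proof}

\begin{lemma}\label{l:rank}
$Z_r$ is nonempty.
\end{lemma}
\begin{proof}
Suppose that it is empty. The \emph{rank} of $z\in Z$ is the largest $t$ with
$z\in Z_t$; it lies in $\{0,\dots,r-1\}$. Take $B$ from Lemma~\ref{l:kernel}. For
$z$ supported in $B$, let $Q(z)$ be a $t$-kernel of $z$ if $z\in Z$ has rank
$t$, and let $Q(z)=\emptyset$ if $z\notin Z$.

Take $\tilde z$ from Lemma~\ref{l:brouwer}. Its values lie in $Z$, so some rank
$t$ occurs with probability at least $1/r$. Let $z$ be the coordinatewise
largest value of rank $t$. We show that $z\in Z_{t+1}$, which contradicts the
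definition of rank.

Let $|Y|<2^{t+1}$. By (iii),
\[
\EE\bigl(|Q(\tilde z)\cap Y|\ \big|\ \tilde z\text{ has rank }t\bigr)
\le r\cdot\frac{|Y|}{2r}<2^t .
\]
So some value $z^\circ$ of rank $t$ has a kernel $Q=Q(z^\circ)$ with
$|Q\cap Y|<2^t$. By (ii), $\Delta(z,z^\circ)\le\epsilon$ and
$Q\subseteq\supp z^\circ\subseteq\supp z$.

With probability at least $1-\delta$, there is a $z'\in Z_t$ with
$\Delta(z^\circ,z')\le\epsilon$ and $\supp z'\subseteq Q\cup U_\pi$. Apply the
defining property of $Z_t$ to $z'$ and the set $Q\cap Y$, with $W^t$ independent
of $U_\pi$. With probability at least $1-t\delta$ we obtain $z''\in Z$ with
$\Delta(z',z'')\le2t\epsilon$ and
\[
\supp z''\subseteq(Q\setminus Y)\cup U_\pi\cup W^t
\subseteq(\supp z\setminus Y)\cup W^{t+1}.
\]
Here $\Delta(z,z'')\le2(t+1)\epsilon$, and the total failure probability is at
most $(t+1)\delta$. Thus $z\in Z_{t+1}$.
\end{proof}

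\begin{theorem}\label{t:hide}
There is an absolute constant $c_1$ such that the following holds for all
$\cM,\cG$ and continuous $q$ as above. Suppose that $U_p$ contains a member of
$\cB$ with probability at least $1/2$, and let
\[
d\ge c_1\log|\cM|\cdot\log|\cG|\cdot\log^3N,\qquad p'=c_1\,p\log^3N.
\]
Then there is a set $Z^*\subseteq Z(\cB,d)$ of $\Delta$-diameter at most $1/10$
such that $U_{p'}$ contains the support of a member of $Z^*$ with probability
at least $9/10$.
\end{theorem}
\begin{proof}
For large $c_1$ we have $d\ge2r\kappa$ and $p'\ge r\pi$. Take $z\in Z_r$ and let
$Z^*=\{z'\in Z:\Delta(z,z')\le1/20\}$. Since $N<2^r$, we may use $Y=U$ in the
definition of $Z_r$. So $W^r$ contains the support of a member of $Z^*$ with
probability at least $1-r\delta=9/10$. Finally, $W^r$ can be coupled to lie
inside $U_{p'}$.
\end{proof}

\section{The One-Round Lower Bound}\label{s:lower}

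Let $n_f=n_c=n/2$ and $b\ge\log n$. Fix a one-round private-coin algorithm at
the end of which $y_1$ outputs a set $F$. Only the messages sent to $y_1$
matter. We may assume that they have exactly $b$ bits, at the price of
increasing $b$ by one.

\subsection{Construction}

Let $U=\mathcal C\setminus\{y_1\}$, $N=|U|$, $L=n$, and
\[
d_0=\lceil12c_1b^2\log^3n\rceil,\qquad
m=\Bigl\lfloor\frac{c_2\,n^{1/3}}{b^{4/3}\log^4n}\Bigr\rfloor,\qquad
d=md_0,\qquad s=m^2d .
\]
We also use $p_1=2s/N$, $p_2=c_1p_1\log^3N$ and $p_3=2c_1p_2\log^3N$. Since
$d_0p_3=O(m^3d_0^2\log^6n/n)=O(c_2^3)$, we can fix the constant $c_2>0$ so small
that $d_0p_3\le1/10$. We will prove a lower bound of $m^2/60$. As every
approximation factor is at least 1, we may assume that $m\ge2$ and that $n$ is
large.

There are $2m+4$ \emph{active} facilities. The \emph{expensive} ones,
$e_1,\dots,e_m$, cost $dL\le n^2$ each. The others, $a_0,\dots,a_m,u,v,h$, cost
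$0$. All remaining facilities are \emph{idle} and also cost $0$.

\paragraph{Layouts.} A \emph{site} is a copy of the segment $[0,L]$, and its
\emph{origin} is the point $0$. A \emph{layout} puts every node at a point of a
site. Let $\beta$ be the usual distance within a site, and $L$ between different
sites; this is a pseudometric on the nodes. A layout gives a random instance as
follows. For each facility $x$, draw an independent uniform $\theta_x\in[0,1)$
and set
\[
D(x,y)=2+\lfloor\beta(x,y)+\theta_x\rfloor .
\]
Since $\beta+1\le D\le\beta+3$, the triangle inequality holds for every outcome.
In a given layout, the messages of different facilities are independent, where
the randomness is that of the $\theta_x$ and the private coins.

In all our layouts, each idle facility has a site to itself, and $y_1$ sits
with $h$ at the origin of site 0, which has no other facility. So the input of
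$y_1$ and the distribution of the idle messages never change. For a vector
$\mathbf M$ of messages from the active facilities, let $P_i(\mathbf M)$ be the
probability that $y_1$ puts $e_i$ in $F$ after receiving $\mathbf M$.

To \emph{arrange} a set $S\supseteq\supp z$ by a profile $z$ is to put each
$y\in S$ at position $L(1-z_y)$ of a site with no other clients. A facility $x$
at the origin of that site has $\beta(x,y)=L(1-z_y)$ for all $y\in U$, and
$\beta(x,y_1)=L$. Its message therefore has a distribution $q_x(z)$ that depends
only on $z$. The map $q_x$ is continuous, because the rounded distances for $z$
and $z'$ differ with probability at most $L\|z-z'\|_1$.

\paragraph{Stage 1. (Hiding an expensive facility)}
Let $q(z)$ be the distribution of $(i,M)$, where $i\in\{1,\dots,m\}$ is uniform
and $M\sim q_{e_i}(z)$. For each vector $\mathbf M$, define the test
\[
g_{\mathbf M}(i,M)=P_i(\mathbf M\text{ with the message of }e_i\text{ replaced by }M).
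\]
Here $\log|\cM|\le2b$ and $\log|\cG|\le6mb$. Let $\cB_1$ be the family of all
$s$-element subsets of $U$. The set $U_{p_1}$ has expected size $2s$, and it
contains a member of $\cB_1$ with probability at least $1/2$.
Theorem~\ref{t:hide} gives a set $Z_1^*\subseteq Z(\cB_1,d)$, with $p'=p_2$.

\begin{lemma}\label{l:first}
There is a $z_1\in Z_1^*$, with support $S_1$, such that $U_{2p_2}$ contains a
member of
\[
\cB_2=\{\supp z:\ z\in Z_1^*,\ \supp z\cap S_1=\emptyset\}
\]
with probability at least $1/2$.
\end{lemma}
\begin{proof}
Independently for each element of $U$, put it in $W$ with probability $p_2$, in
$W'$ with probability $p_2$, and otherwise in neither. With probability at least
$4/5$, both sets contain supports of members of $Z_1^*$. Fix a value of $W$ for
which the conditional probability is at least $4/5$, and take $z_1$ supported in
$W$. Given $W$, the set $W'$ samples $U\setminus W$ at rate
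$p_2/(1-p_2)\le2p_2$, and any support it contains lies in $\cB_2$.
\end{proof}

Arrange $S_1$ by $z_1$ on site 1. Put all expensive facilities at its origin, and
put $a_k$ at position $kL/m$. This fixes the message distributions of the $e_i$
and the $a_k$, wherever the remaining clients are put on other sites.

\paragraph{Stage 2. (Hiding a free facility)}
Now let $q=q_u$. For each pair of messages $(M_v,M_h)$, define the test
\[
g_{M_v,M_h}(M)=\EE\Bigl(\frac1m\sum_{i=1}^mP_i(\mathbf M)\Bigr).
\]
In the vector $\mathbf M$, the messages of $u,v,h$ are $M,M_v,M_h$, and the other
messages are drawn independently from the distributions just fixed. This time
$\log|\cM|=b$ and $\log|\cG|=2b$, with no factor $m$. Applied to $\cB_2$ and
$p=2p_2$, Theorem~\ref{t:hide} gives a set $Z_2^*\subseteq Z(\cB_2,d_0)$, with
$p'=p_3$.

\begin{lemma}\label{l:second}
There are profiles $z_2\in Z_1^*$ and $\hat z_2,\hat z_3\in Z_2^*$ such that
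$S_1$, $S_2=\supp z_2$ and $S_3=\supp\hat z_3$ are pairwise disjoint, and
$\hat z_2$ is $d_0$-close to $S_2$.
\end{lemma}
\begin{proof}
Draw disjoint sets $W,W'$ as in Lemma~\ref{l:first}, now at rate $p_3$. With
probability at least $4/5$, both contain supports of members of $Z_2^*$. When $W$
does, choose, as a function of $W$, a profile $\hat z_2\in Z_2^*$ supported in
$W$ and a set $S_2\in\cB_2$ to which it is $d_0$-close. Then
$|S_2\setminus W|\le d_0$, so $W'$ meets $S_2$ with probability at most
$2p_3d_0\le1/5$. Hence, in some outcome, $W'$ avoids $S_2$ and contains the
support $S_3$ of a profile $\hat z_3\in Z_2^*$. Both $S_2$ and $S_3$ lie inside
members of $\cB_2$, so they avoid $S_1$. The definition of $\cB_2$ supplies $z_2$.
\end{proof}

\paragraph{Stage 3. (The instances)}
We complete the \emph{reference layout} $I_*$ as follows. Arrange $S_2$ by $z_2$
on site 2, which gets no facility. Arrange $S_3$ by $\hat z_3$ on site 3, with $u$
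and $v$ at its origin. Put all remaining clients at the origin of site 0. The
hard layouts are obtained from $I_*$ by moving one facility.
\begin{itemize}
\item In $I_0$, the set $S_2$ is arranged by $\hat z_2$ instead of $z_2$, and $u$
moves to the origin of site 2.
\item In $I_i$, for $1\le i\le m$, the facility $e_i$ moves to the origin of
site 2.
\end{itemize}
In each case, every facility other than the moved one has the same
$\beta$-distances to the clients as in $I_*$, and so the same message
distribution.

\subsection{Analysis}

Let $\sigma_0$ and $\sigma_*$ be the expected fractions of the expensive facilities
that are put in $F$ in the layouts $I_0$ and $I_*$. Let
$\sigma=\frac1m\sum_{i=1}^m\PP_{I_i}(e_i\in F)$.

\begin{lemma}\label{l:indist}
$|\sigma-\sigma_0|\le1/5$.
\end{lemma}
\begin{proof}
Draw $\mathbf M$ as in $I_*$, and average the tests of Stage 1 over $\mathbf M$.
Since messages are independent, the resulting test has expectation $\sigma_*$
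under $q(z_1)$ and $\sigma$ under $q(z_2)$. Both profiles lie in $Z_1^*$, so
$|\sigma-\sigma_*|\le1/10$.

Likewise, draw $(M_v,M_h)$ as in $I_*$, and average the tests of Stage 2. The
result has expectation $\sigma_*$ under $q_u(\hat z_3)$ and $\sigma_0$ under
$q_u(\hat z_2)$. Both profiles lie in $Z_2^*$, so $|\sigma_*-\sigma_0|\le1/10$.
\end{proof}

\begin{lemma}\label{l:costs}
In every instance of $I_0$, a set $F$ with at least $m/10$ expensive facilities
costs at least $(m^2/60)\cdot\OPT$. In every instance of $I_i$ with $i\ge1$, a set
$F$ without $e_i$ costs at least $(m^2/14)\cdot\OPT$.
\end{lemma}
\begin{proof}
In $I_0$, open all free facilities. Every client at an origin then has an open
facility at $\beta$-distance $0$. At most $d$ clients of site 1 are off the
origin, and each is within $L/m$ of some $a_k$. At most $d_0$ clients are off the
origin in each of sites 2 and 3. Passing from $\beta$ to $D$ adds at most $3n$ in
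total. Thus
\[
\OPT\le dL/m+2d_0L+3n\le6d_0L,
\]
whereas $m/10$ expensive facilities cost $m^2d_0L/10$.

In $I_i$, open all free facilities and $e_i$. Now at most $d$ clients of site 2 are
off the origin, so $\OPT\le2dL+5d_0L\le7dL$. Without $e_i$, every client of
$S_2$ pays at least $L$, and $|S_2|\ge s-d\ge m^2d/2$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $n_f=n_c=n/2$ and $b\ge\log n$. Consider a one-round algorithm for
\textsc{BipartiteFacLoc} with private coins and $b$-bit messages. Suppose that on
every instance, with probability at least $2/3$, client $y_1$ outputs a set $F$
with $\FL(F)\le\alpha\cdot\OPT$. Then
\[
\alpha=\Omega\Bigl(\frac{n^{2/3}}{b^{8/3}\log^8n}\Bigr).
\]
\end{theorem}
\begin{proof}
If $\alpha<m^2/60$, then Lemma~\ref{l:costs} gives $\sigma\ge2/3$ and
$\sigma_0\le1/10+1/3$. So $\sigma-\sigma_0\ge7/30>1/5$, contrary to
Lemma~\ref{l:indist}.
\end{proof}

By Markov's inequality, the same bound holds for algorithms of expected cost at
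most $\alpha\cdot\OPT$. In the $\mathcal{CONGEST}$ model it is
$\Omega(n^{2/3}/\log^{11}n)$.

\section{A Matching One-Round Algorithm}\label{s:one}

\subsection{Algorithm}

The algorithm has parameters $1\le\Lambda\le n$ and
$K=\lceil(n\log n/\Lambda)^{1/3}\rceil$. Define the \emph{gap} of $y_j$ at $x_i$ by
\[
\gamma_i(j)=\min_{j'<j}D(x_i,y_{j'})-D(x_i,y_j),\qquad \gamma_i(1)=\infty .
\]
Call $y_j$ a \emph{step} of $x_i$ if $\gamma_i(j)>0$. As a ball around $x_i$
grows, the steps are the successive clients of least index in it. The first
step is a nearest client of $x_i$, and the gap of a step is the increase in
radius until the next one.

A step is \emph{long} if $\gamma_i(j)\ge f_i/K^2$. It is a \emph{landmark} if
$\gamma_i(j)>\Lambda\cdot D(x_i,y_j)$. The \emph{anchor} of $x_i$ is its nearest
long step, which exists because $y_1$ is a long step.

\begin{algo}
\begin{enumerate}
\item Each facility $x_i$ broadcasts $f_i$. It also \emph{reports} its anchor and
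all its long landmarks, by broadcasting their indices and distances.
\item For each reported client $y_j$, every client selects the facility that
minimizes $f_i+K^2D(x_i,y_j)$ among those that reported $y_j$, breaking ties by
index. The selected facilities form $F$.
\end{enumerate}
\caption{\textsc{ReportLongSteps}}\label{a:one}
\end{algo}

The distance grows by a factor of more than $1+\Lambda$ from one landmark to the
next. So a facility has $O(\log n/\log(1+\Lambda))$ landmarks, and its message has
$O(\log^2n/\log(1+\Lambda))$ bits.

\subsection{Analysis}

Fix an optimal solution. In it, let $x_{o(j)}$ serve $y_j$, at distance $d^*_j$.

\begin{lemma}\label{l:open}
The opening cost of $F$ is $O(\Lambda K^2+\log n)\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $x_i$ be selected for $y_j$, and write $o=o(j)$. If $y_j$ is a long landmark of
$x_o$, then $x_o$ reported it, so $f_i\le f_o+K^2d^*_j$.

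Otherwise $j>1$. For all $j'$ we have
$D(x_i,y_{j'})\le D(x_i,y_j)+d^*_j+D(x_o,y_{j'})$, and therefore
$\gamma_i(j)\le\gamma_o(j)+2d^*_j$. Only long steps are reported, so
\[
f_i\le K^2\bigl(\gamma_o(j)+2d^*_j\bigr).
\]
If $y_j$ is a landmark of $x_o$ that is not long, this is at most $f_o+2K^2d^*_j$.
If $y_j$ is not a landmark of $x_o$, it is at most $(\Lambda+2)K^2d^*_j$. Now sum over
$j$. Each cost $f_o$ is charged only by the $O(\log n)$ landmarks of $x_o$.
\end{proof}

Let $R=9\cdot\OPT/K$. The next lemma shows that a distant anchor is possible only
when a much cheaper facility is nearby.

\begin{lemma}\label{l:descent}
Let $i=o(j)$, and suppose that the anchor of $x_i$ is farther than $d^*_j+R$ from
$x_i$. Then $f_i>0$, and there is a client $y_k$ with $D(x_i,y_k)\le d^*_j+R$,
$d^*_k\le R$ and $f_{o(k)}\le f_i/2$.
\end{lemma}
\begin{proof}
Let $\rho\le d^*_j$ be the distance of the first step of $x_i$. Every step within
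distance $\rho+R$ has gap less than $f_i/K^2$. So $f_i>0$, and every half-open
interval of length $f_i/K^2$ in $[\rho,\rho+R]$ contains the distance of a step.

Since $f_i\le\OPT$, the interval $[\rho,\rho+R]$ has room for
$\lceil2\OPT/f_i\rceil$ disjoint half-open windows of length $3f_i/K$. The middle
third of each window contains the distances of at least $K$ steps. If all these
steps $y_k$ have $d^*_k\ge f_i/K$, they contribute at least $f_i$ to $\OPT$.
Otherwise, mark one of them that has $d^*_k<f_i/K\le R$.

For two marked clients, the distances from $x_i$ differ by at least $2f_i/K$. If they
shared an optimal facility, these distances would differ by less than $2f_i/K$. So
the marked clients have distinct optimal facilities. If each of these cost more
than $f_i/2$, every window would account for a separate part of $\OPT$ exceeding
$f_i/2$. The total would then exceed $\OPT$. Hence some marked client is as
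required.
\end{proof}

\begin{lemma}\label{l:connect}
$D(F,y_j)\le3d^*_j+O(R\log n)$ for every client $y_j$.
\end{lemma}
\begin{proof}
Start at $y_j$, and pass from client to client by Lemma~\ref{l:descent} for as long
as it applies. Opening costs are integers and at least halve at each move, so there
are $O(\log n)$ moves. We stop at a client $y_k$ whose facility $x_i$, where
$i=o(k)$, has its anchor $y$ within distance $d^*_k+R$. The facility $x\in F$
selected for $y$ satisfies
\[
D(x,y)\le D(x_i,y)+f_i/K^2\le d^*_k+2R .
\]
Consider the alternating walk $y_j,x_{o(j)},\dots,y_k,x_i,y,x$. It has $O(\log n)$
edges. At most three of them are longer than $3R$, and these have length at most
$d^*_j+2R$. The triangle inequality gives the claim.
\end{proof}

\begin{theorem}\label{t:one}
In one round, Algorithm~\ref{a:one} deterministically gives all clients the same set
$F$. With $\Lambda=1$, it uses $O(\log^2n)$-bit messages and is an
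$O((n\log n)^{2/3})$-approximation. With $\Lambda=n^\epsilon$, for any fixed
$\epsilon\in(0,1]$, it uses $O(\log n)$-bit messages and is an
$O(n^{2/3+\epsilon})$-approximation.
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:open} and~\ref{l:connect}, the factor is
$O(\Lambda K^2+n\log n/K)=O(\Lambda^{1/3}(n\log n)^{2/3})$.
\end{proof}

\section{A Constant Approximation in Two Rounds}\label{s:two}

\subsection{Algorithm}

Each client $y_j$ draws $t_j$ uniformly from $\{1/n^2,2/n^2,\dots,1\}$. Let
\[
w_j(t)=\min_i\bigl(4D(x_i,y_j)+6f_i\,t\bigr).
\]
All messages of Algorithm~\ref{a:two} have $O(\log n)$ bits.

\begin{algo}
\begin{enumerate}
\item Each facility $x_i$ broadcasts $f_i$.
\item Each client $y_j$ broadcasts $\tau_j=w_j(t_j)$ and the least index $\varphi(j)$
that attains this minimum.
\item Facility $x_i$ opens if it has a \emph{sponsor}: a client $y_j$ with
$\varphi(j)=i$ such that $\tau_j-D(x_i,y_j)\le\tau_k+D(x_i,y_k)$ for all $k$.
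\end{enumerate}
\caption{\textsc{SponsorFacilities}}\label{a:two}
\end{algo}

\subsection{Analysis}

Extend $D$ to pairs of clients by shortest paths, and let
\[
V_j=\min\Bigl\{w_j(1),\ \min_{k\ne j}\bigl(\tau_k+D(y_j,y_k)\bigr)\Bigr\}.
\]
Note that $V_j$ does not depend on $t_j$.

\begin{lemma}\label{l:V}
$\EE(\FL(F))\le\frac43\sum_j\EE(V_j)$.
\end{lemma}
\begin{proof}
Fix $j$, and let $k$ minimize $\tau_k+D(y_j,y_k)$ over all clients. This minimum is at
most $V_j$. By minimality, $\tau_k\le\tau_l+D(y_k,y_l)$ for every $l$, so $y_k$ is a
sponsor of $x_{\varphi(k)}$. Hence $D(F,y_j)\le D(y_j,y_k)+\tau_k/4\le V_j$.

If $y_j$ is a sponsor, then for every $k$,
\[
\tau_j\le\tau_k+D(y_j,y_k)+2D(x_{\varphi(j)},y_j)\le\tau_k+D(y_j,y_k)+\tau_j/2,
\]
and so $\tau_j\le2V_j$. Condition on all $t_k$ with $k\ne j$. If $i$ attains the
minimum in $w_j(t)$, then $w_j(t)-w_j(t-1/n^2)\ge6f_i/n^2$. Sum this over the possible
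values $t$ of $t_j$ with $w_j(t)\le2V_j$, which form an initial segment. The sum
telescopes, so the expected opening cost sponsored by $y_j$ is at most $V_j/3$.
\end{proof}

\begin{theorem}\label{t:two}
After two $\mathcal{CONGEST}$ rounds of Algorithm~\ref{a:two}, each facility knows
whether it belongs to $F$, and $\EE(\FL(F))\le8(1+1/n)\cdot\OPT$. A third round makes
$F$ known to all clients.
\end{theorem}
\begin{proof}
Consider an optimal facility of cost $f$ that serves a set $S$ of $k$ clients. If
$S=\{y_j\}$, then $V_j\le4d^*_j+6f$. Otherwise, for $y_j\in S$, let $y_l$ have the least
value $t_l$ in $S\setminus\{y_j\}$, with ties broken at random. Then $y_l$ is uniform in
$S\setminus\{y_j\}$, $\EE(t_l)\le1/k+1/n^2$, and $V_j\le d^*_j+5d^*_l+6ft_l$. In both
cases,
\[
\sum_{y_j\in S}\EE(V_j)\le6\sum_{y_j\in S}d^*_j+6f(1+1/n).
\]
Sum over the optimal facilities and apply Lemma~\ref{l:V}. In the third round, the open
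facilities announce themselves.
\end{proof}

The facilities cannot decide any sooner, for a simple reason.

\begin{lemma}\label{l:easy}
Suppose that the facilities decide whether to open using only messages that clients
sent before hearing from any facility. If the result is an $\alpha$-approximation with
probability at least $2/3$ on every instance, then $\alpha\ge n_f/3$.
\end{lemma}
\begin{proof}
Let all distances be $0$, and assume $\alpha<n$. If $f_i=1$ and all other costs are $n$,
then $x_i$ opens with probability at least $2/3$. Its view has the same distribution when
all costs are $1$. On that instance, $2n_f/3\le\EE|F|\le\alpha+n_f/3$.
\end{proof}

Finally, consider \emph{one-sided} algorithms, in which only one side of the network
sends in each round, according to a fixed schedule.

\begin{corollary}
Let $n_f=n_c$. Consider one-sided private-coin algorithms with $O(\log^2n)$-bit messages
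and success probability $2/3$, after which each facility knows its status and each client
knows $F$. The best approximation factor is $\Omega(n)$ in one round, $n^{2/3}$ up to
polylogarithmic factors in two rounds, and $O(1)$ in three rounds.
\end{corollary}
\begin{proof}
Lemma~\ref{l:easy} covers every schedule of at most two rounds, except the one in which
the facilities send first and the clients second. There the clients hear only the first
round, so Theorem~\ref{t:lower} applies. It is matched by Algorithm~\ref{a:one}, with
$y_1$ informing the facilities in round two. The three-round bound follows from
Theorem~\ref{t:two} and Markov's inequality.
\end{proof}

\section{Concluding Remarks}

Theorem~\ref{t:lower} relies on private coins, on non-uniform opening costs, and on a
designated client learning all of $F$. We have not determined the best one-round factor
when any of these conditions is dropped. We also leave open whether two rounds in which
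both sides send can make a constant approximation known to both sides.

Theorem~\ref{t:hide} makes no reference to facility location. It may therefore be useful
for other simultaneous-message problems in which a triangle inequality ties the players'
inputs together.

\end{document}
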